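# Which Doses Should Be Paired? Minimax Matching for Sensitivity Analysis with Non-Binary Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matched observational study with a non-binary treatment, the investigator decides which doses to pair, usually before seeing any outcome. Under the Rosenbaum sensitivity model, a wider dose gap increases both the signal and the allowed hidden bias. We ask how much Bahadur-Rosenbaum efficiency an outcome-blind pairing must lose against an oracle that chooses its pairs knowing the dose-response relationship and the sensitivity parameter. We assume exact matching on measured confounders, an increasing dose link, and outcome distributions with common support, and we analyze each pairing with its best valid test. With $m$ equally frequent dose levels and weak effects, the minimax loss is a factor between $2\log m-1$ and $2\log m$. The upper bound is achieved by *harmonic pairing*, which pairs two levels with frequency inversely proportional to their distance in rank. For effects of any size, harmonic pairing loses at most $24\log m$. In comparison, uniformly random pairing can lose a factor $m-1$, and for $m\ge3$ dichotomization and maximal dose separation can lose all efficiency. We also show that asymptotically minimax pairings must have log-uniform rank gaps, and we extend the bounds to continuous doses when the oracle's rank gaps are bounded below. The leading constant comes from a sharp directed Poincaré inequality.

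## 1 Introduction

### 1.1 Background: Measuring Robustness with Non-Binary Treatments

Design sensitivity (Rosenbaum, 2004) is the amount of hidden bias that a test can withstand in large samples. Below that threshold, the Bahadur-Rosenbaum slope (Rosenbaum, 2015) gives the exponential rate at which the worst-case $p$-value vanishes. A ratio of slopes is an inverse ratio of required sample sizes at small significance levels.

Heng, Chiu and Kang (2024) extended both measures to matched pairs with general treatments, using the model of Rosenbaum (1989), in which the bias allowed in a pair grows with its dose difference. They took the pairs as given and compared test statistics. Related work treats larger matched sets with binary outcomes (Zhang, Small and Heng, 2024), block designs for binary treatments (Rosenbaum, 2024), and other sensitivity models (Frazier, Heng and Zhou, 2026; Lin, Fogarty and Xu, 2026).

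### 1.2 Motivation: The Paired Doses Are Chosen by the Investigator

The formulas of Heng, Chiu and Kang depend on the joint distribution of the two doses in a pair. The population determines only its marginal distribution. The rest is decided by the matching algorithm.

Common practice is to match individuals whose doses are far apart (Lu et al., 2001; Baiocchi et al., 2010) or lie on opposite sides of a cut-off. Heng et al. (2023) showed, for instrumental variables, that widening the gaps may either help or hurt a sensitivity analysis. Which of the two happens depends on quantities that are unknown when the pairs are formed. Moreover, the same pairs must serve for every reported value of the sensitivity parameter.

This leads to the question studied here: *is there one pairing that is nearly as efficient as the best pairing, whatever the dose-response relationship and the level of hidden bias?* We know of no earlier guarantee or lower bound of this kind.

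### 1.3 Our Contributions: The Price of Outcome-Blind Pairing

We call the worst-case ratio of the oracle's slope to a pairing's slope the *regret* of that pairing. All results assume the setting of Section 2, and the first three concern $m$ equally frequent dose levels.

- First, the usual pairings have regret $m-1$ or, for $m\geq 3$, infinity (Theorem 3.1).
- Second, every pairing has regret above $2\log m-1$. Harmonic pairing has regret at most $2\log m$ in the limit of weak effects, and at most $24\log m$ for arbitrary effects (Theorem 3.3). Log-uniform rank gaps are necessary for attaining the leading constant (Theorem 3.6).
- Third, the logarithm is due to sensitivity analysis. If no hidden bias is allowed, random pairing loses less than a factor two (Proposition 3.7). If several levels of bias are to be reported, a logarithmic loss can persist even when the dose-response curve is known (Theorem 3.8).
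- Fourth, for continuous doses on a compact interval and an oracle whose rank gaps are at least $\rho$, the regret bounds hold to first order with $1/\rho$ in place of $m$ (Theorem 4.1).

**Table 1.** Regret in the limit of weak effects. Here $H_m=\sum_{j\le m}1/j$, and $c_m$ is given in Definition 3.2.

| Pairing | Regret | $m=5$ | $m=10$ | $m=20$ | $m=100$ |
|---|---|---|---|---|---|
| Dichotomized, or highest with lowest | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Uniformly random | $m-1$ | 4 | 9 | 19 | 99 |
| Harmonic | $c_m$ | 3.00 | 4.37 | 5.76 | 8.98 |
| Lower bound for all pairings | $2(H_m-1)$ | 2.57 | 3.86 | 5.20 | 8.37 |

The closest mathematical precedents come from property testing. A paired sensitivity analysis in effect tests whether a log odds function is Lipschitz. Algorithms that test monotonicity or the Lipschitz property on $m$ ordered points compare points at every scale, and need of order $\log m$ queries (Ergün et al., 2000; Jha and Raskhodnikova, 2013; Chakrabarty and Seshadhri, 2013). We borrow their idea of splitting a long comparison into two shorter ones. Harmonic weights also appear in the networks of Kleinberg (2000). Those testing results count violations in noiseless data. Our setting requires an inequality for the information in noisy pairs with arbitrary outcome distributions, and a separate argument for the sharp constant.

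## 2 Review and Setup

### 2.1 Matched Pairs and the Sensitivity Model

Consider $n$ individuals at each of the doses $z_1<\dots<z_m$, where $m\ge2$, all sharing the same measured confounders $\mathbf x$. With several such strata the slopes add, so our upper bounds apply stratum by stratum.

A *pairing* is a symmetric array $w=(w_{ab})_{a\ne b}$ with $w_{ab}\ge0$ and $\sum_{b\neq a}w_{ab}\le1$ for every $a$. It forms $\lfloor nw_{ab}\rfloor$ disjoint pairs with doses $z_a$ and $z_b$, choosing individuals at random within levels. We normalize slopes by $I=mn/2$, so leaving individuals unmatched carries a cost.

The sensitivity model is
$$P(Z=z\mid \mathbf x,u)\propto\eta(z,\mathbf x)\exp\{\gamma\phi(z)u\},\qquad u\in[0,1],\quad\gamma\ge0,$$
where $\phi$ is a fixed, strictly increasing dose link. For $a<b$, put
$$\theta_{ab}=\gamma\{\phi(z_b)-\phi(z_a)\}.$$
Condition on the potential outcomes, the confounders and the unordered doses of each pair. Assignments are then independent across pairs. In a pair of type $(a,b)$, the log odds that a given member has the higher dose can be any number in $[-\theta_{ab},\theta_{ab}]$.

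A $p$-value is *valid at* $\gamma$ if $P(p\le\alpha)\le\alpha$ for every $\alpha$ and every such conditional distribution, under Fisher's sharp null hypothesis $H_0$ of no effect.

### 2.2 The Bahadur-Rosenbaum Slope of a Pairing

As usual, power is computed when there is an effect and no actual bias. Outcomes are independent, and at dose $z_a$ they have a strictly positive density $f_a$ with respect to a common $\sigma$-finite measure. They may be binary, continuous or multivariate.

For $a<b$ and outcome values $y,y'$, write
$$A=f_a(y)f_b(y'),\qquad B=f_a(y')f_b(y),\qquad \lambda_{ab}(y,y')=\log(A/B).$$
With $\sigma(t)=e^t/(1+e^t)$, define
$$J(A,B,\theta)=\left\{A\log\frac{A}{(A+B)\sigma(\theta)}+B\log\frac{B}{(A+B)\sigma(-\theta)}\right\}\mathbb 1\{A>e^\theta B\},$$
and
$$S_{ab}=2\iint J(A,B,\theta_{ab})\,dy\,dy',\qquad \Upsilon(w)=\frac2m\sum_{a<b}w_{ab}S_{ab}.$$

For pair $i$ of type $(a,b)$, let $\theta_i=\theta_{ab}$. Let $\lambda_i$ be $\lambda_{ab}$ evaluated at its lower-dose outcome $y$ and its higher-dose outcome $y'$.

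**Lemma 2.1 (Best Slope of a Pairing).** *Any sequence of $p$-values valid at $\gamma$ satisfies $-2I^{-1}\log p\le\Upsilon(w)+o_P(1)$ as $n\to\infty$. Equality holds for the exact worst-case $p$-value of*
$$T=\sum_i(|\lambda_i|-\theta_i)_+\mathbb 1\{\lambda_i>0\}.$$

This is the classical optimality of likelihood ratios (Bahadur, 1967), with a clipped ratio as in Huber (1965). It lets us compare pairings separately from the choice of test. All proofs are in Appendix A.

The oracle's slope is $\Upsilon^*=\max_w\Upsilon(w)$. We measure the size of the effect by
$$\delta(f)=\sup_{a,b,y}\log\{f_a(y)/f_b(y)\}.$$

**Definition 2.2 (Regret).** For $\delta\in(0,\infty]$, the regret $R_\delta(w)$ is the supremum of $\Upsilon^*/\Upsilon(w)$ over all $\gamma\ge0$ and all densities with $\delta(f)\le\delta$ and $\Upsilon^*>0$.

The choice $\delta=\infty$ leaves the effect unrestricted. By *weak effects* we mean the limit $\delta\downarrow0$.

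## 3 Minimax Pairing of Dose Levels

### 3.1 A Negative Result: The Regret of Common Pairings

**Theorem 3.1 (Regret of Common Pairings).** *For every $\delta\in(0,\infty]$ and every pairing, $R_\delta(w)\ge1/\min_aw_{a,a+1}$. In particular:*

*(i) If $m\ge3$, the regret is infinite for any pairing that matches only across a cut-off, any pairing that excludes adjacent levels, and the pairing of level $a$ with level $m+1-a$.*

*(ii) The uniform pairing $w^U_{ab}=1/(m-1)$ has regret exactly $m-1$.*

Ordinary curves can produce the failure in (i). Suppose that the doses are spread evenly over $[0,1]$, that $\phi(z)=z$, and that a binary outcome has log odds $\beta z^2$ with $\beta>0$. A pair with doses $z\ne z'$ contributes to the slope exactly when $\beta(z+z')>\gamma$. Pairing highest with lowest therefore has slope zero once $\gamma\ge\beta$. Matching across the median has slope zero once $\gamma\ge3\beta/2$. Pairs of nearby high doses remain informative until $\gamma$ is close to $2\beta$.

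### 3.2 Harmonic Pairing: Concept and Optimality

**Definition 3.2 (Harmonic Pairing).** With $H_0=0$, let
$$w^H_{ab}=\frac1{c_m|a-b|},\qquad c_m=\max_{1\le a\le m}(H_{a-1}+H_{m-a}).$$

The constant $c_m$ makes every row sum at most one. The pairing uses only the order of the doses, so it does not depend on $\phi$, on $\gamma$ or on the outcome. Individuals who are left over may be paired in any way without reducing the slope.

**Theorem 3.3 (Minimax Regret).** *Let $m\ge2$, $\delta\in(0,\infty]$ and $C_\delta=\min\{e^{2\delta},12\}$.*

*(i) Every pairing satisfies*
$$R_\delta(w)\ge2(H_m-1)>2\log m-1.$$
*This holds even if the alternatives are restricted to binary outcomes whose risk increases with dose.*

*(ii) Harmonic pairing satisfies*
$$c_m\le R_\delta(w^H)\le C_\delta\,c_m\le 2C_\delta\log m.$$

For weak effects, the theorem determines the minimax regret to within an additive one for every $m$. For unrestricted effects, it determines the regret to within a universal factor. The guarantee holds simultaneously for every outcome, increasing link and value of $\gamma$ that the investigator later examines.

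The sharp constant rests on the following inequality.

**Proposition 3.4 (A Sharp Directed Poincaré Inequality).** *For every $g\in\mathbb R^m$ and every pairing $w$,*
$$\sum_{a<b}w_{ab}(g_b-g_a)_+^2\;\le\;2\min_{\hat g_1\ge\dots\ge\hat g_m}\sum_a(g_a-\hat g_a)^2\;\le\;\sum_{a<b}\frac{(g_b-g_a)_+^2}{b-a}.$$
*Both inequalities are equalities when $g_a=a$ and $w$ pairs $a$ with $m+1-a$.*

To see the connection, take a binary outcome whose risk increases with dose. Let $g_a$ be its log odds at $z_a$ minus $\gamma\phi(z_a)$. A pair is informative exactly when $g$ rises between its two doses, and for weak effects its information is proportional to the squared rise. Up to a common factor, the left side is then the slope of an arbitrary pairing, and the right side is $c_m$ times the slope of harmonic pairing.

Ferreira Pinto (2024) proved a directed $L^2$ Poincaré inequality for gradients on the cube. Proposition 3.4 is a nonlocal inequality on a line, with its best constant. The corresponding undirected form on an interval is classical and is diagonalized by the Legendre polynomials (Tuck, 1964).

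**Remark 3.5 (Normal Errors).** Normal location models have $\delta(f)=\infty$, but the constant $c_m$ still applies to them locally. Let $Y=\epsilon\mu(z)+N(0,1)$ with $\mu$ nonconstant on the dose levels, and let $\gamma=\epsilon\gamma_0$. Lemma S1(a) and dominated convergence give, as $\epsilon\downarrow 0$,
$$\epsilon^{-2}S_{ab}\to\tfrac12E\big[\{\mu(z_b)-\mu(z_a)\}V-\gamma_0\{\phi(z_b)-\phi(z_a)\}\big]_+^2,\qquad V\sim N(0,2).$$
Applying Proposition 3.4 for each value of $V$ gives $\limsup_{\epsilon\downarrow0}\Upsilon^*/\Upsilon(w^H)\le c_m$.

Harmonic pairing devotes roughly equal numbers of pairs to gaps of 1–2 levels, 2–4 levels, 4–8 levels, and so on. Asymptotically, an even spread on the logarithmic scale is necessary.

**Theorem 3.6 (Log-Uniform Gaps Are Necessary).** *Suppose that pairings $w^{(m)}$ satisfy $R_{\delta_m}(w^{(m)})\le(2+o(1))\log m$ for some $\delta_m>0$. Then the matched fraction $(2/m)\sum_{a<b}w^{(m)}_{ab}$ tends to one. Moreover, if $(a,b)$ is drawn with probability proportional to $w^{(m)}_{ab}$, then $\log|a-b|/\log m$ converges in distribution to the uniform distribution on $[0,1]$.*

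### 3.3 The Source of the Logarithm

When no hidden bias is allowed, ignorance of the dose-response relationship costs little.

**Proposition 3.7 (No Hidden Bias).** *If $\gamma=0$, then $\Upsilon^*\le2(1-1/m)\Upsilon(w^U)$ for all outcome densities.*

In the other direction, a pilot study that revealed the dose-response curve would not always remove the logarithm, because the best pairing changes with $\gamma$.

**Theorem 3.8 (A Known Curve).** *Let $m=2^K$, let $\phi(z_1),\dots,\phi(z_m)$ be equally spaced, and let $\delta>0$. There exist a binary outcome model with increasing risk and $\delta(f)\le\delta$, and values $\gamma_1,\dots,\gamma_K$ with $\Upsilon^*(\gamma_k)>0$, such that every pairing satisfies*
$$\sum_{k=1}^K\frac{\Upsilon(w;\gamma_k)}{\Upsilon^*(\gamma_k)}\le4.$$
*Hence every pairing loses a factor of at least $\tfrac14\log_2m$ at one of these values.*

## 4 Extension to Continuous Doses

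We now index doses by their population ranks $r\in(0,1)$, breaking ties at random. The outcome densities $f_r(y)$ are positive and jointly measurable. Let $S(r,r')$ be the quantity $S_{ab}$ for two ranks, extended symmetrically.

A pairing is a symmetric measure $W$ on $(0,1)^2$ whose marginal is dominated by Lebesgue measure. Its total mass is the matched fraction, and pairs are independent draws from its normalization. The proof of Lemma 2.1 applies unchanged and gives the slope $\Upsilon(W)=\int S\,dW$.

For $0<\rho\le1/2$, define $R_{\delta,\rho}(W)$ as in Definition 2.2, but restrict the oracle to pairings supported on $|r-r'|\ge\rho$. The pairing $W$ itself is not restricted. For an integer $K\ge1$, put
$$k_K(d)=\int_0^1(1-d+dt^2)^{K-1}\,\mathrm dt,\qquad O_K=\sum_{j=1}^K\frac1{2j-1}.$$
Let $W_K$ have density $Kk_K(|r-r'|)/(2O_K)$. This is a smoothed harmonic pairing, since $Kk_K(d)$ is within universal factors of $1/(d+K^{-1})$.

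**Theorem 4.1 (Minimax Regret with Continuous Doses).** *Let $\delta\in(0,\infty]$.*

*(i) For any dose distribution, $W_K$ is a pairing. If $K\rho>C_\delta$, then*
$$R_{\delta,\rho}(W_K)\le C_\delta\,\frac{2\log(2K)+4}{1-C_\delta/(K\rho)}.$$
*For $K=\lceil\rho^{-1}\log(1/\rho)\rceil$, the bound is $(2+o(1))C_\delta\log(1/\rho)$ as $\rho\to0$.*

*(ii) Suppose that the dose has a positive density on a compact interval and that $\phi$ is continuous. Then every pairing satisfies*
$$R_{\delta,\rho}(W)\ge2\log\lfloor1/\rho\rfloor-1.$$

Thus the leading constant for weak effects is again two. Letting $\rho\to0$ in (ii) shows that a restriction is needed: against an unrestricted oracle, every pairing of a continuous dose has infinite regret.

## 5 Discussion: Extensions and Future Directions

Harmonic pairing protects against the worst case, and it can cost a logarithmic factor when far-apart pairs happen to be best. Since $\Upsilon$ is linear in $w$, the two strategies are easy to combine. An investigator who favors a pairing $w'$ can use $(1-\pi)w'+\pi w^H$. This retains at least the fraction $1-\pi$ of the slope of $w'$ and has regret at most $C_\delta c_m/\pi$.

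The statistic in Lemma 2.1 depends on the alternative. For outcomes with finitely many values, a standard mixture removes that dependence. Average the statistics $L$ of Appendix A.1, with positive weights, over a countable dense set of alternatives. The average has null expectation at most one. Its reciprocal is a valid $p$-value with slope $\Upsilon(w)$, because the growth rate of $L$ is continuous in the assumed alternative.

We have not determined the leading constant for large effects, which lies between 2 and 24. We have also assumed exact matching, whereas in practice prescribing the dose gaps may reduce covariate balance. Finally, our upper bounds use the ordering of the doses, so vector-valued treatments require new arguments.

## Appendix A: Proofs

### A.1: Proof of Lemma 2.1

Let $\bar\lambda_i$ be $\lambda_i$ clipped to $[-\theta_i,\theta_i]$. Put $e_i=\sigma(\lambda_i)/\sigma(\bar\lambda_i)$ and $L=\prod_ie_i$.

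Under the alternative, exchanging $y$ and $y'$ on the region $\lambda_{ab}<-\theta_{ab}$ shows that $E\log e_i=S_{ab}/2$. The expectation exists because $e_i\le2$ and $B\log(1+A/B)\le A$. In particular, $S_{ab}\le2\log2$. By the law of large numbers,
$$n^{-1}\log L\to c:=\tfrac12\sum_{a<b}w_{ab}S_{ab},\qquad\text{where }2nc/I=\Upsilon(w).$$

Under $H_0$, each $|\lambda_i|$ is fixed and $P(\lambda_i>0)\le\sigma(\theta_i)$. If $|\lambda_i|\le\theta_i$, then $e_i=1$. Otherwise $e_i$ equals $\sigma(|\lambda_i|)/\sigma(\theta_i)>1$ when $\lambda_i>0$, and $\sigma(-|\lambda_i|)/\sigma(-\theta_i)<1$ when $\lambda_i<0$. In either case $Ee_i\le1$.

Since $\log L-T$ is fixed under $H_0$, Markov's inequality bounds the worst-case $p$-value of $T$ by $1/L$. Its slope is therefore at least $\Upsilon(w)$.

For the converse, define a distribution $Q$ as follows. Draw the outcomes $(Y_{i1},Y_{i2})$ from their marginal distribution under the alternative, and let them be unaffected by dose. Give individual $i1$ the lower dose with log odds equal to $\lambda_{ab}(Y_{i1},Y_{i2})$ clipped to $[-\theta_i,\theta_i]$.

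Then $Q$ is a mixture of allowed null distributions, and the alternative has density $L$ with respect to $Q$. For any valid $p$ and any $\epsilon>0$,
$$P\{p\le e^{-n(c+2\epsilon)}\}\le P\{L>e^{n(c+\epsilon)}\}+e^{n(c+\epsilon)}Q\{p\le e^{-n(c+2\epsilon)}\}\to0.\qquad\square$$

### A.2: Proof of Theorem 3.1

We first prove two lemmas that are also used later.

**Lemma S1.** *Let $\theta\ge0$, $A>e^\theta B>0$ and $\lambda=\log(A/B)$. Then:*

*(a) $B(\lambda-\theta)^2/4\le J(A,B,\theta)\le A(\lambda-\theta)^2/4$.*

*(b) $(\log2)\,h\le J(A,B,\theta)\le2h$, where $h=(e^{-\theta/2}\sqrt A-\sqrt B)^2$.*

*Proof.* (a) Differentiating in $\lambda$ with $A+B$ fixed gives
$$J=(A+B)\int_\theta^\lambda(t-\theta)\sigma'(t)\,dt.$$
On this interval, $AB/(A+B)^2\le\sigma'(t)\le1/4$. Now use $AB/(A+B)\ge B/2$ and $A+B\le2A$.

(b) Put $A'=e^{-\theta}A$ and $D(s,x)=s\log(s/x)-s+x\ge0$. Direct minimization gives
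$$J=\min_{x>0}\{e^\theta D(A',x)+D(B,x)\}.$$
Take $x=A'$ and write $B=s^2A'$ with $s<1$. Since $\log s\le-2(1-s)/(1+s)$,
$$J/A'\le2s^2\log s+1-s^2\le2(1-s)^2-\frac{(1-s)^3}{1+s}\le2h/A'.$$

For the lower bound, replace the factor $e^\theta$ in the minimization by one. The minimum becomes
$$(A'+B)\{\log2+q\log q+(1-q)\log(1-q)\},\qquad q=B/(A'+B).$$
The binary entropy satisfies $-q\log q-(1-q)\log(1-q)\le2(\log2)\sqrt{q(1-q)}$ (Lin, 1991). The minimum is therefore at least $(\log2)h$. $\square$

Consider a binary outcome with increasing log odds $\ell_1<\dots<\ell_m$. Only $(y,y')=(0,1)$ can contribute to $S_{ab}$. As $\max_a|\ell_a|\to0$, we have $\delta(f)\to0$ and $A,B\to1/4$. Lemma S1(a) then gives, uniformly in $a$, $b$ and $\gamma$,
$$S_{ab}=\frac{1+o(1)}8(\ell_b-\ell_a-\theta_{ab})_+^2.\tag{S1}$$

**Lemma S2.** *If $R=R_\delta(w)<\infty$, then every set $G$ of consecutive levels satisfies*
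$$R\sum_{a<b\in G}w_{ab}(b-a)^2\ge\sum_{a<b\in G}(b-a).\tag{S2}$$

*Proof.* Fix $g\in\mathbb R^m$. Set $\ell_a=\gamma\phi(z_a)+\gamma^2g_a$, which is increasing in $a$ for small $\gamma>0$. Letting $\gamma\downarrow0$ in (S1) shows that every pairing $w'$ satisfies
$$R\sum_{a<b}w_{ab}(g_b-g_a)_+^2\ge\sum_{a<b}w'_{ab}(g_b-g_a)_+^2.\tag{S3}$$

Write $G=\{s,\dots,t\}$. Take $g_a=t$ for $a<s$, $g_a=a$ on $G$, and $g_a=s$ for $a>t$. Then, for $a<b$,
$$(g_b-g_a)_+=(b-a)\mathbb 1\{a,b\in G\}.$$
Let $w'$ pair $a$ with $s+t-a$ within $G$. The right side of (S3) equals $(|G|^3-|G|)/6$, which is $\sum_{a<b\in G}(b-a)$. $\square$

*Proof of Theorem 3.1.* Taking $G=\{a,a+1\}$ gives $Rw_{a,a+1}\ge1$. This proves the general bound, part (i), and $R_\delta(w^U)\ge m-1$. Conversely, every pairing $w'$ has $w'_{ab}\le1=(m-1)w^U_{ab}$, so $\Upsilon^*\le(m-1)\Upsilon(w^U)$. $\square$

### A.3: Proofs of Proposition 3.4 and Theorem 3.3

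*Proof of Proposition 3.4.* Let $\hat g$ be the nonincreasing least squares fit to $g$, and let $e=g-\hat g$. For $a<b$,
$$(g_b-g_a)_+^2\le(e_b-e_a)^2\le2e_a^2+2e_b^2.$$
Summing against $w$ proves the first inequality.

Write $\mathcal E(g)=\sum_{a<b}(g_b-g_a)_+^2/(b-a)$, and define the cone
$$\mathcal K_m=\Big\{g\in\mathbb R^m:\ \sum_{a\le m}g_a=0,\quad\sum_{a\le k}g_a\le0\text{ for }1\le k<m\Big\}.$$
We show by induction that $\mathcal E(g)\ge2\|g\|^2$ on $\mathcal K_m$. The case $m=1$ is trivial. For $m\ge2$, let $g$ minimize $\mathcal E$ over the unit vectors in $\mathcal K_m$, and let $\Lambda$ be the minimum.

Suppose first that the $k$th partial sum of $g$ vanishes for some $k<m$. Then $g$ splits into pieces belonging to $\mathcal K_k$ and $\mathcal K_{m-k}$. Discarding the terms of $\mathcal E$ that join the two pieces gives $\Lambda\ge2$ by induction.

Otherwise $g$ is an interior point of $\mathcal K_m$ within the hyperplane $\sum_a g_a=0$. By homogeneity, the continuously differentiable function $\mathcal E-\Lambda\|\cdot\|^2$ is nonnegative on $\mathcal K_m$, and it vanishes at $g$. Its derivative at $g$ in the direction $v_a=a-(m+1)/2$ is therefore zero. Since $v_b-v_a=b-a$, this gives
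$$\Lambda\langle g,v\rangle=\sum_{a<b}(g_b-g_a)_+\ge\sum_{a<b}(g_b-g_a)=2\langle g,v\rangle.$$
Summation by parts gives $\langle g,v\rangle=-\sum_{k<m}\sum_{a\le k}g_a>0$. Hence $\Lambda\ge2$, which completes the induction.

Now take an arbitrary $g$ and a maximal block on which $\hat g$ is constant. The fit stays nonincreasing if we slightly raise an initial segment of the block, or slightly shift the whole block in either direction. By optimality, the restriction of $e$ to the block lies in the cone of that length. Within the block, $g$ and $e$ have the same differences. Summing over blocks and discarding the terms between blocks gives $\mathcal E(g)\ge2\|e\|^2$.

In the stated equality case, all three expressions equal $(m^3-m)/6$. $\square$

Large effects require a different argument. The next two lemmas use only $\phi(z_1)\le\dots\le\phi(z_m)$, so they allow tied doses. Define
$$h_{ab}=\iint\big(e^{-\theta_{ab}/2}\sqrt A-\sqrt B\big)_+^2\,dy\,dy'.$$
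By Lemma S1(b),
$$2(\log2)\,h_{ab}\le S_{ab}\le4h_{ab}.\tag{S4}$$

**Lemma S3.** *If $a<c<b$, then $\sqrt{h_{ab}}\le\sqrt2\,\big(\sqrt{h_{ac}}+\sqrt{h_{cb}}\big)$.*

*Proof.* Draw $Y$ and $Y'$ independently from $f_c$. Let $U,U'$ be the values of $\sqrt{f_a/f_c}$ at $Y,Y'$, and let $V,V'$ be the corresponding values of $\sqrt{f_b/f_c}$. Each has second moment one, and hence mean at most one.

Put $x=e^{-\theta_{ac}/2}U$ and $v=e^{-\theta_{cb}/2}V'$. These two variables are independent, with $L^2$ norms at most one. Because $\theta_{ab}=\theta_{ac}+\theta_{cb}$,
$$h_{ac}=E(x-U')_+^2,\qquad h_{cb}=E(v-V)_+^2,\qquad h_{ab}=E(xv-U'V)_+^2.$$

Let $\bar x=\min(x,1)$ and $\bar v=\min(v,1)$. Then
$$xv=\bar x\bar v+(x-1)_+v+\bar x(v-1)_+.$$
Also, since $\bar x,\bar v\le1$ and $U'V\ge\min(U',\bar x)\min(V,\bar v)$,
$$(\bar x\bar v-U'V)_+\le(\bar x-U')_++(\bar v-V)_+.$$
Minkowski's inequality and the independence of $x$ and $v$ now give
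$$\sqrt{h_{ab}}\le\|(\bar x-U')_+\|_2+\|(x-1)_+\|_2+\|(\bar v-V)_+\|_2+\|(v-1)_+\|_2.\tag{S5}$$

The function $F(t)=E(t-U')_+^2$ satisfies $F'(t)=2E(t-U')_+\ge2(t-1)$. Hence $F(t)\ge F(\min(t,1))+(t-1)_+^2$. Substituting $t=x$, which is independent of $U'$, and taking expectations yields
$$\|(\bar x-U')_+\|_2^2+\|(x-1)_+\|_2^2\le h_{ac}.$$
The first two terms in (S5) therefore sum to at most $\sqrt{2h_{ac}}$. By the same argument, the last two sum to at most $\sqrt{2h_{cb}}$. $\square$

**Lemma S4.** *If $\delta(f)\le\delta$, then every pairing $w$ satisfies*
$$\sum_{a<b}w_{ab}S_{ab}\le C_\delta\sum_{a<b}\frac{S_{ab}}{b-a}.$$

*Proof.* We first obtain the factor $e^{2\delta}$ for finite $\delta$. Fix $y,y'$ and set
$$g_a=\log\{f_a(y')/f_a(y)\}-\gamma\phi(z_a),\qquad q=\min_af_a(y)\cdot\min_af_a(y').$$
Then $\lambda_{ab}-\theta_{ab}=g_b-g_a$, and $A,B\in[q,e^{2\delta}q]$ for every $a<b$. Write $J_{ab}=J(A,B,\theta_{ab})$. Lemma S1(a) and Proposition 3.4 give
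$$\sum_{a<b}w_{ab}J_{ab}\le\frac{e^{2\delta}q}4\,\mathcal E(g)\le e^{2\delta}\sum_{a<b}\frac{J_{ab}}{b-a}.$$
Integrating over $y,y'$ proves the bound with this factor.

For the factor 12, Lemma S3 and the Cauchy-Schwarz inequality give
$$\frac{h_{ab}}{b-a}\le2\Big(\frac{h_{ac}}{c-a}+\frac{h_{cb}}{b-c}\Big),\qquad a<c<b.$$
Sum over the $b-a-1$ values of $c$, and add $h_{ab}/(b-a)$ to both sides. Enlarging the ranges of summation gives
$$h_{ab}\le2\sum_{c>a}\frac{h_{ac}}{c-a}+2\sum_{c<b}\frac{h_{cb}}{b-c}.$$
The first sum depends only on $a$ and the second only on $b$. Since the rows of $w$ sum to at most one,
$$\sum_{a<b}w_{ab}h_{ab}\le4\sum_{a<b}\frac{h_{ab}}{b-a}.$$
By (S4), the same inequality holds for $S$ with the constant $8/\log2<12$. $\square$

*Proof of Theorem 3.3.* For (ii), Lemma S4 states that $\Upsilon(w)\le C_\delta c_m\Upsilon(w^H)$ for every $w$. Theorem 3.1 gives $R_\delta(w^H)\ge c_m$. Since $H_k\le\log(2k+1)$,
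$$c_m\le\max_a\log\{(2a-1)(2m-2a+1)\}\le2\log m.$$

For (i), we may assume that $R=R_\delta(w)$ is finite. Let $v$ be a convex sequence on the positive integers that tends to zero. Then
$$v(d)=\sum_{t\ge2}\omega_t\,(t-d)_+,\qquad\omega_t=v(t-1)-2v(t)+v(t+1)\ge0.$$
Exactly $(t-d)_+$ runs of $t$ consecutive integers contain two given integers at distance $d$. Intersect each run with $\{1,\dots,m\}$, apply (S2), and sum with weights $\omega_t$. The result is
$$R\sum_{a<b}w_{ab}(b-a)^2v(b-a)\ge\sum_{d=1}^{m-1}(m-d)\,d\,v(d).\tag{S6}$$

For $v(d)=d^{-2}$, the left side is at most $Rm/2$ and the right side equals $m(H_m-1)$. Thus $R\ge2(H_m-1)$, which exceeds $2\log m-1$ because $H_m>\log m+1/2$. Lemma S2 used only binary outcomes with increasing risk. $\square$

### A.4: Proof of Theorem 3.6

Let $\nu_m$ be the measure that places mass $2w^{(m)}_{ab}/m$ at $\log(b-a)/\log m$ for each $a<b$. It is supported on $[0,1]$ and has total mass at most one.

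Let $F$ be smooth and positive on $[0,\infty)$, and constant outside a bounded set. Put $v(d)=d^{-2}F(\log d/\log m)$. Then
$$v''(d)=d^{-4}\{6F-5F'/\log m+F''/(\log m)^2\},$$
so $v$ is convex on $[1,\infty)$ for large $m$. By (S6),
$$R_{\delta_m}(w^{(m)})\int F\,d\nu_m\ge2\sum_{d<m}\frac{1-d/m}{d}F\Big(\frac{\log d}{\log m}\Big)=2\log m\int_0^1F+O(1).$$
Hence $\liminf\int F\,d\nu_m\ge\int_0^1F$.

Taking $F=1$ shows that the total mass tends to one. Replacing $F$ by $C-F$, with $C>\sup F$, then gives $\int F\,d\nu_m\to\int_0^1F$. These functions determine weak convergence on $[0,1]$. $\square$

### A.5: Proofs of Proposition 3.7 and Theorem 3.8

*Proof of Proposition 3.7.* We use the Hilbert space representation of the Jensen-Shannon divergence (Fuglede and Topsøe, 2004). For $A,B>0$,
$$A\log\frac{2A}{A+B}+B\log\frac{2B}{A+B}=\int_{\mathbb R}\big|A^{1/2+\mathrm it}-B^{1/2+\mathrm it}\big|^2\frac{\operatorname{sech}(\pi t)}{1+4t^2}\,dt.$$
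When $\gamma=0$, $S_{ab}$ is the integral of the left side over all $y,y'$.

For fixed $t$, the functions $\psi_a=f_a^{1/2+\mathrm it}$ are unit vectors in complex $L^2$. Let $\Pi_a$ be the orthogonal projection onto $\psi_a$. Then
$$\iint\big|A^{1/2+\mathrm it}-B^{1/2+\mathrm it}\big|^2\,dy\,dy'=2-2|\langle\psi_a,\psi_b\rangle|^2=\|\Pi_a-\Pi_b\|_{\mathrm{HS}}^2.$$
Integrating over $t$ shows that $S_{ab}=\|x_a-x_b\|^2$ for some points $x_a$ in a Hilbert space. With $\bar x$ their mean,
$$\sum_{a<b}w_{ab}S_{ab}\le2\sum_a\|x_a-\bar x\|^2=\frac2m\sum_{a<b}S_{ab}=\frac{2(m-1)}m\sum_{a<b}w^U_{ab}S_{ab}.\qquad\square$$

*Proof of Theorem 3.8.* Number the levels $0,\dots,m-1$, and shift and rescale the link so that $\phi(z_a)=a$. Write $a=\sum_{j<K}2^ja_j$ in binary. For large $M$, put $\tau=M^{-2K-1}$ and
$$\ell_a=\tau\sum_{j<K}2^j(M^{2K}-M^{2j})a_j,\qquad\gamma_k=\tau(M^{2K}-M^{2k-1}).$$
As $M\to\infty$, we have $M\ell_a\to a$. The log odds $\ell_a$ are therefore eventually increasing, and they tend to zero. For $a<b$,
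$$\frac{\ell_b-\ell_a-\gamma_k(b-a)}{\tau M^{2k-1}}=\sum_{j<K}2^j\big(1-M^{2(j-k)+1}\big)(b_j-a_j).$$

Write $a\sim_kb$ if $a_j=b_j$ for all $j\ge k$. If $a\sim_kb$, the right side tends to $b-a$. Otherwise the highest differing digit dominates, and the right side tends to $-\infty$. By (S1), the values $S_{ab}$ at $\gamma_k$ converge, after a common rescaling, to $(b-a)^2\mathbb 1\{a\sim_kb\}$.

Pairing highest with lowest within each block of $2^k$ levels gives these limits the total $m(4^k-1)/6$. Thus, uniformly in $w$,
$$\frac{\Upsilon(w;\gamma_k)}{\Upsilon^*(\gamma_k)}\le\frac6m\sum_{a<b,\ a\sim_kb}w_{ab}\frac{(b-a)^2}{4^k-1}+o(1).$$

Let $k_0$ be the least $k$ with $a\sim_kb$. For $k\ge k_0$,
$$\frac{(b-a)^2}{4^k-1}\le\frac{4^{k_0}-1}{4^k-1}\le4^{k_0-k}.$$
Summing over $k$ and using $\sum_{a<b}w_{ab}\le m/2$ bounds the sum of the ratios by $4(1-4^{-K})+o(1)$. It remains to fix $M$ sufficiently large. $\square$

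### A.6: Proof of Theorem 4.1

*Part (i).* Integrating first over $d$ gives
$$\int_0^1Kk_K(d)\,\mathrm dd=\int_0^1\frac{1-t^{2K}}{1-t^2}\,\mathrm dt=O_K.$$
The marginal density of $W_K$ is therefore at most one. Replacing $t^2$ by $t$ in the definition of $k_K$ shows that $k_K(d)\le1/(Kd)$.

Let $W'$ be a pairing supported on $|r-r'|\ge\rho$. Add mass on the diagonal, where $S=0$, to make it a probability measure with uniform marginals. Draw $K+1$ independent pairs from this measure and sort the $2K+2$ ranks.

Regard these ranks as dose levels and the sampled pairs as a pairing of them. Lemma S4 gives
$$\sum_{\text{sampled pairs}}S(r,r')\le C_\delta\sum_{\text{all pairs of sampled points}}\frac{S(r,r')}{1+N(r,r')},\tag{S7}$$
where $N(r,r')$ counts the sampled points strictly between $r$ and $r'$.

Fix $r,r'$ at distance $d$. An independent sampled pair places $\xi\in\{0,1,2\}$ points between them, and $E\xi=2d$ because the marginals are uniform. For $t\in[0,1]$, convexity gives $t^\xi\le1-\xi/2+\xi t^2/2$, so $Et^\xi\le1-d+dt^2$.

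Any two sampled points are independent of at least $K-1$ of the sampled pairs. Conditionally on those two points,
$$E\frac1{1+N(r,r')}=\int_0^1Et^{N(r,r')}\,\mathrm dt\le k_K(d).$$

On the right of (S7), there are $K+1$ terms from the sampled pairs themselves. For these, either $S=0$ or $k_K(d)\le1/(K\rho)$. Each of the other $2K(K+1)$ terms involves two independent uniform ranks. Taking expectations and dividing by $K+1$ gives
$$\Upsilon(W')\le\frac{C_\delta}{K\rho}\Upsilon(W')+2C_\delta K\iint S(r,r')k_K(|r-r'|)\,dr\,dr'.$$
The last term equals $4C_\delta O_K\Upsilon(W_K)$, and $4O_K\le2\log(2K)+4$. Since $S$ is bounded, we may rearrange to obtain (i).

*Part (ii).* Suppose that $R=R_{\delta,\rho}(W)<\infty$. Let $\varphi(r)$ be the link evaluated at the dose of rank $r$. It is continuous and strictly increasing on $[0,1]$.

Let $g(r)$ be a Lipschitz function of $\varphi(r)$. The log odds $\gamma\varphi(r)+\gamma^2g(r)$ are increasing for small $\gamma$, and they tend uniformly to zero as $\gamma\downarrow0$. By (S1), every oracle pairing $W'$ satisfies
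$$R\int_{r<r'}\{g(r')-g(r)\}_+^2\,dW\ge\int_{r<r'}\{g(r')-g(r)\}_+^2\,dW'.$$
This inequality is preserved under bounded pointwise limits of $g$. It therefore holds whenever $g$ is constant on each of the bins $B_a=((a-1)/m,a/m]$, where $m=\lfloor1/\rho\rfloor$.

The array $w_{ab}=mW(B_a\times B_b)$ is a pairing of $m$ levels. Every one-to-one matching of levels is available to the oracle, since translating one bin onto another gives rank gaps of at least $1/m\ge\rho$. Hence (S3) holds for all such matchings $w'$, and these are the only ones used to derive (S2) and (S6). It follows that $R\ge2(H_m-1)\ge2\log m-1$. $\square$
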